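\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\df}{\textit}
\newcommand{\Om}{\mathrm{\Omega}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\spnewtheorem*{theorem*}{Theorem}{\upshape\bfseries}{\itshape}

\begin{document}

\title{Read-Once Functions Separate\\
Unate Bases Polynomially\\
and All Bases Logarithmically}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Read-Once Functions Separate Bases}
\institute{}

\maketitle

\begin{abstract}
Formulae over a finite basis $B$ simulate formulae over a basis $B'$
with constant overhead if and only if every function in $B'$ is
read-once over $B$. We bound the overhead from below whenever this
criterion of Cherukhin's fails. If $B$ is unate, then explicit
$n$-variable read-once functions over $B'$ need formulae of size
$\Om(n^{1+\eps})$ over $B$, for some $\eps > 0$. Thus any two
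inequivalent unate bases are polynomially separated, and the unate bases
of fan-in $2, 3, 4, \ldots$ form a hierarchy with a polynomial gap at
every step. For an arbitrary $B$, the same functions need size
$\Om(n \log n)$. The proof combines random restrictions to
one-dimensional relevance hypercubes with a structure lemma for the
formulae that such restrictions fail to simplify.

\keywords{read-once Boolean function, formula size, comparison of bases,
unate function, random restriction, lower bound}
\end{abstract}

\section{Introduction}
\label{s:intro}

By a \df{basis} we mean a finite, functionally complete set $B$ of Boolean
functions. Let $L_B(f)$ be the least number of occurrences of variables
in a formula for $f$ over $B$. It is well known that adjoining
$\land$, $\neg$, $0$ and $1$ to $B$ changes $L_B$ by at most a constant
factor. Accordingly, we call $f$ \df{read-once} over $B$ if it has
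a formula over $B \cup \{\land, \neg, 0, 1\}$ without repeated variables.
A basis is \df{unate} if each of its functions is, in each variable,
either nondecreasing or nonincreasing.

Take two bases $B$ and $B'$. If all members of $B'$ are read-once over
$B$, then replacing gates one by one gives $L_B = O(L_{B'})$.
Cherukhin~\cite{chcrit} proved the converse. In every case $L_B$ is
bounded by a polynomial in $L_{B'}$~\cite{pratt}. This leaves the
question of how much the choice of a basis matters. Could a missing gate
be simulated at an amortized cost that is unbounded but negligible?

We prove that if some member of $B'$ is not read-once over $B$, then there
is an explicit sequence of $n$-variable functions $f$ with
$L_{B'}(f) = O(n)$ and
\begin{equation*}
    L_B(f) =
    \begin{cases}
        \Om(n^{1 + \eps}) & \text{if $B$ is unate,} \\
        \Om(n \log n)     & \text{for every $B$.}
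    \end{cases}
\end{equation*}
Here $\eps > 0$ depends on the two bases. For unate $B$ this is
a dichotomy: the cost of simulating another basis is either a constant
factor or a polynomial one.

Polynomial gaps are known for the standard basis $\{\land, \lor, \neg\}$
and for pairs of bases told apart by the complexity of
parity~\cite{sub61,khr,chlin,cz}. No single test function can handle all
pairs, because two unate bases may be incomparable. Our theorem then
gives a polynomial gap in each direction. To our knowledge, neither
a polynomial bound for all unate $B$ nor a bound of order $n \log n$
for all $B$ was known before. The proof does not use Cherukhin's
criterion and yields it as a consequence. We do not obtain a polynomial
gap for non-unate $B$; this case is discussed in Section~\ref{s:conc}.

\section{Background and Related Work}

The comparison of bases by the complexity of individual functions was
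proposed by Lupanov. Subbotovskaya~\cite{sub61} introduced restrictions
to prove an $\Om(n^{3/2})$ bound for parity over the standard basis,
which Khrapchenko~\cite{khr} raised to $n^2$. In~\cite{sub63} she
characterized the bases equivalent to the standard one. The idea of
iterating a function that is not read-once comes from that paper.
Stetsenko~\cite{stets} and Cherukhin~\cite{chprebad} studied the bases
immediately above the standard one. Cherukhin then obtained the general
criterion~\cite{chcrit} and determined when the iterates of a function
have linear complexity~\cite{chpow}.

Cherukhin~\cite{chlin} also showed that over any basis the complexity of
parity is either linear or at least $n^c$ with $c > 1$. Chockler and
Zwick~\cite{cz} proved that the shrinkage exponent under uniform random
restrictions exceeds $1$ exactly for unate bases. Restrictions adapted to
an inner function were used by Filmus, Meir and Tal~\cite{fmt} to prove
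composition theorems over the standard basis. We use restrictions of this
kind too, but our gain comes from the absence of a read-once
representation and not from a numerical parameter of the inner function.

For non-unate bases few methods are available. Nechiporuk's
bound~\cite{nech} holds over all bases up to a constant factor, so it
cannot separate them. The $\Om(n \log n)$ bound of Fischer, Meyer and
Paterson~\cite{fmp} applies to the full binary basis and to functions
such as majority.

Our starting point is Chistikov's theorem on checking tests~\cite{chist},
which establishes Voronenko's relevance hypercube method for all fan-ins.
It says that a read-once function with gates of fan-in at most $l$ is
determined, among such functions, by its relevance hypercubes of
dimension $l$. We need a rigidity statement in the same spirit
(Lemma~\ref{l:term}). In our setting the alternative is a small part of
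a large formula and sees only some of the variables. All we know is that
it is nonconstant on the target's one-dimensional relevance hypercubes
for those variables.

\section{Basic Definitions}
\label{s:def}

A vector $\alpha$ is \df{$x$-critical} for a function $f$ if flipping
the variable $x$ in $\alpha$ changes the value of $f$. The two vectors
then form a relevance hypercube of dimension $1$, and $x$ is
\df{relevant} to $f$. A \df{projection} of $f$ is obtained by
substituting constants for some variables. We write $g \circ G$ for the
function obtained by substituting copies of $G$, on disjoint sets of
variables, for all variables of $g$. These sets are called \df{blocks}.
Whenever this notation is used, $g$ and $G$ depend on all their variables.

Fix a basis $B$. Let $B^*$ consist of all functions obtained from members
of $B \cup \{\land\}$ by taking projections and negating inputs or the
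output. Irrelevant inputs are allowed. We prove our bounds in the
following model. A \df{formula} is either a constant or a rooted tree
with literals at the leaves and members of $B^*$ at the gates. If $B$ is
not unate, we also admit \df{leaf sums}, that is, binary $\oplus$ gates
at least one of whose children is a leaf. The \df{size} $|F|$ is the
number of leaves of $F$, and $L(f)$ is the least size of a formula for
$f$. Clearly $L(f) \le L_B(f)$. A formula for $f$ is assumed to contain
only variables of $f$.

When constants are substituted into a formula, subformulae with no leaves
left are absorbed into the gates above them. No other simplification is
implied. A function is \df{plain} if it has a formula in this model
without repeated variables. Projections and negations of plain functions
are plain.

An input of a gate $\phi$ is \df{linear} if flipping it always flips
$\phi$. Otherwise it is \df{blockable}: some values of the other inputs
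make $\phi$ independent of it. The \df{core} $\phi'$ of $\phi$ is obtained
by setting all linear inputs to $0$. Thus $\phi$ is the sum modulo $2$ of
$\phi'$ and the linear inputs, and all inputs of $\phi'$ are blockable.
A core with fewer than two inputs is constant. If a gate has $t \ge 2$
blockable inputs, fed by subformulae $Q_1, \ldots, Q_t$, then the formula
$\phi'(Q_1, \ldots, Q_t)$ is called the \df{term} of this gate.
Descending from the root through linear inputs, we can write any formula
as a sum modulo $2$ of a constant, some leaves and some terms. These
leaves and terms are its \df{summands}. No two of them overlap in the tree.

\section{The Restriction Method}
\label{s:method}

Let $G$ have $s$ variables. A \df{random restriction} $\rho$ of
$g \circ G$ is chosen independently in each block as follows. Pick
a variable $x$ of the block uniformly at random and call it \df{live}.
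Then pick a uniformly random $x$-critical vector of $G$ and fix the other
variables of the block according to it.

Each copy of $G$ becomes a literal. So, after renaming and negating
variables, a formula $F$ for $g \circ G$ becomes a formula $F_\rho$
for $g$. Every leaf is live with probability $1/s$, and therefore
\begin{equation}
\label{e:avg}
    \E\, |F_\rho| = |F| / s
    \qquad \text{and} \qquad
    L(g \circ G) \ge s \cdot L(g).
\end{equation}
To improve on this, we have to delete some of the live leaves. The next
definitions describe the pieces of a formula in which this cannot be done
by leaving a single variable live.

Let $f$ depend on all its variables. A function $q$ \df{follows} $f$ if,
for each $x$ relevant to $q$, every $x$-critical vector of $f$ is
$x$-critical for $q$. A formula $P$ with at least one leaf is
\df{transparent} for $f$ if it has no repeated variables and, for each $x$
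occurring in $P$, every $x$-critical vector of $f$ is $x$-critical
for $P$. Such a formula depends on all variables occurring in it, and it
computes a plain function that follows $f$. Its subformulae and terms are
transparent as well.

Transparent formulae can be large, since any parity follows any function.
We shall choose $G$ so that transparent \emph{terms} have bounded size.
Over a unate basis this will allow us to delete a constant fraction of the
live leaves. Over other bases we shall also keep count of the terms that
survive the restriction.

\section{Assumptions and Notation}
\label{s:notation}

From now on, $l \ge 2$ is the largest arity in $B$, and $h$ is a function
that is not read-once over $B$. We may assume that $h$ depends on all its
$k$ variables. Put
\begin{equation*}
    A_0 = h(x_1 \land y_1, \ldots, x_k \land y_k), \qquad
    A_{j + 1} = \neg \bigl( A_j(X_1) \land \ldots \land A_j(X_l) \bigr),
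\end{equation*}
where $X_1, \ldots, X_l$ are disjoint sets of variables. We call $x_i$
and $y_i$ \df{partners}. In a vector critical for a variable, the partner
of that variable equals $1$.

Let $\sigma = 2 k l^5$. Fix an even number $D$ such that $R = l^{D/2}$
exceeds $l \sigma$, and put $H = A_D$. The function $H$ has
$K = 2 k l^D > \sigma$ variables. The variable sets of the copies of $A_4$
in $H$ are called \df{cells}; each has $\sigma / l$ elements. Our hard
functions are the iterates
\begin{equation*}
    f_0(x) = x, \qquad f_{d + 1} = f_d \circ H.
\end{equation*}
The function $f_d$ has $K^d$ variables and is read-once over every basis
containing $h$.

A random restriction of $g \circ f_j$, with $G = f_j$, is said to have
\df{depth} $j$. A gate of a formula $F$ is \df{active} if it has a term
and this term is not transparent for the function computed by $F$.
Let $N(F)$ be the number of active gates. These gates have at least two
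children, so any subformula $Q$ contains fewer than $|Q|$ of them.
All constants below depend only on $B$ and $h$.

\section{Some Observations}
\label{s:obs}

We collect four properties of the construction. The first is the only
place where the assumption on $h$ is used directly.

\begin{proposition}
\label{p:plain}
    None of the functions $A_j$ is plain.
\end{proposition}

\begin{proof}
Since $A_0$ or its negation is a projection of $A_j$, it suffices to
consider $A_0$. Take a formula for $A_0$ without repeated variables.
It must contain a leaf sum, since otherwise setting all $y_i$ to $1$ shows
that $h$ is read-once over $B$. Let this leaf sum add a literal of $x$ to
a subformula containing a variable $u$. The set of $u$-critical vectors is
then nonempty, closed under flipping $x$, and contained in the set of
$x$-critical vectors. Take a $u$-critical vector with $x = 0$. While
$x = 0$, the partner $y$ of $x$ has no effect on $A_0$. So $u \ne y$, and
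the vector stays $u$-critical after setting $y = 0$. But now it is not
$x$-critical, a contradiction. \qed
\end{proof}

\noindent
The next statement is immediate from the definition of following.

\begin{proposition}
\label{p:proj}
    Let $q$ follow $f$. Suppose that an assignment to the variables outside
    a set $X$ turns $f$ into $f'(X)$ or its negation, where $f'$ depends on
    all of $X$. Then it turns $q$ into a function that follows $f'$ and
    depends on every variable of $X$ relevant to $q$.
\end{proposition}

\begin{proposition}
\label{p:anchor}
    For all $j \ge 1$ and $b \in \{0, 1\}$, there is a vector such that
    $f_j = b$ on all vectors differing from it in fewer than $R^j$ positions.
\end{proposition}

\begin{proof}
Let $r_b(j)$ be the largest Hamming distance from a vector to the set where
$A_j \ne b$. Then $r_b(0) \ge 1$, $r_0(j + 1) \ge r_1(j)$ and
$r_1(j + 1) \ge l \cdot r_0(j)$. Hence $r_b(D) \ge R$. Substituting such
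vectors into each other multiplies the bounds on the distances. \qed
\end{proof}

\noindent
We call a vector with this property an \df{anchor} for the value $b$.

\begin{proposition}
\label{p:prob}
    For every $m$ there is a $p > 0$ such that, for all sufficiently large
    $j$, a random restriction of depth $j$ fixes any given $m$ or fewer
    variables to any given values with probability at least $p$.
\end{proposition}

\begin{proof}
Choose $s$ with $R^s > m$, and let $K^{j - s} \ge 2m$. The given variables
lie in at most $m$ of the bottom copies of $f_s$. Each copy contains a live
variable with probability $K^{s - j}$, so with probability at least $1/2$
none of these does. Condition on such a choice of live variables and on the
values of all copies of $f_s$ without a live variable. The assignments to
those copies are then independent, and each is uniform among the assignments
with the prescribed value. In each copy at least one such assignment agrees
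with the given values: overwrite an anchor. So $p = 2^{-m K^s - 1}$ will do.
\qed
\end{proof}

\section{Auxiliary Lemmas}
\label{s:lemmas}

A \df{system} for $f$ is a set of at most $l - 1$ equations $q_i = c_i$,
where $c_i \in \{0, 1\}$ and the $q_i$ are nonconstant plain functions that
follow $f$ and have pairwise disjoint sets of relevant variables. We first
show that a system cannot force the value of $A_j$.

\begin{lemma}
\label{l:system}
    If $j \ge 4$, then every system for $A_j$ has a solution with $A_j = 0$
    and a solution with $A_j = 1$.
\end{lemma}

\begin{proof}
Let $S(j, b, t)$ be the statement that every system of at most $t$ equations
for $A_j$ has a solution with $A_j = b$. Let $X_1, \ldots, X_l$ be the
variable sets of the copies of $A_{j - 1}$ in $A_j$.

\emph{Step 1: $S(j - 1, 1, t)$ implies $S(j, 0, t)$.}
Assign $X_1, \ldots, X_l$ in turn, giving each copy the value $1$. When
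assigning $X_s$, consider the equations that have a relevant variable in
$X_s$ and none in later sets. By Proposition~\ref{p:proj}, the assignments
made so far turn them into a system for $A_{j - 1}(X_s)$. So they can be
satisfied with $A_{j - 1}(X_s) = 1$. In the end all equations hold and
$A_j = 0$.

\emph{Step 2: $S(j, 1, 1)$ holds for $j \ge 1$.}
Suppose that $q = c$ has no solution with $A_j = 1$. We may assume that some
$x \in X_1$ is relevant to $q$. Give $X_1$ an $x$-critical assignment with
$A_{j - 1}(X_1) = 1$, and give the copies on $X_3, \ldots, X_l$ the value $1$.
If $A_{j - 1}(X_2) = 0$, then $A_j = 1$ and so $q \ne c$. If
$A_{j - 1}(X_2) = 1$, then the vector is $x$-critical for $A_j$, and hence
for $q$. Flipping $x$ gives $A_j = 1$ and $q \ne c$, so $q = c$ before the
flip. Thus $A_{j - 1}$ or its negation is a projection of the plain function
$q$, contrary to Proposition~\ref{p:plain}.

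\emph{Step 3: $S(j, 1, l - 1)$ holds for $j \ge 3$.}
Suppose that a system has no solution with $A_j = 1$. It has fewer than $l$
equations, so after renumbering the copies each $q_i$ has a relevant variable
outside $X_1$. For an assignment $\alpha$ to $X_1$, put $\psi_i(\alpha) = 1$
if $\alpha$ extends to a solution of $q_i = c_i$, and $\psi_i(\alpha) = 0$
otherwise. The functions $\psi_i$ have disjoint sets of relevant variables.
If $A_{j - 1}(\alpha) = 1$, then $\alpha$ leaves every $q_i$ nonconstant by
Proposition~\ref{p:proj}, so all $\psi_i(\alpha)$ equal $1$. If
$A_{j - 1}(\alpha) = 0$, then $\alpha$ does not extend to a solution of the
system. The equations share no variables, so some $\psi_i(\alpha)$ equals $0$.
Therefore
\begin{equation*}
    A_{j - 1} = \textstyle\bigwedge_i \psi_i .
\end{equation*}

The function $A_{j - 1}$ is a disjunction of two nonconstant functions of
disjoint sets of variables. It cannot also be a conjunction of two such
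functions. Indeed, some pair of variables $x, y$ would be separated by both
partitions. The disjunction gives a projection onto $x, y$ with exactly three
ones, and a product of a function of $x$ and a function of $y$ never has three
ones. Hence $A_{j - 1} = \psi_i$ for a single $i$.

This $q_i$ has a relevant variable in $X_1$, and $q_i \ne c_i$ whenever
$A_{j - 1}(X_1) = 0$. Give the other copies the value $1$. By
Proposition~\ref{p:proj} we get a counterexample to $S(j - 1, 0, 1)$, which
holds by Steps 1 and 2. This proves Step 3.

The lemma follows from Steps 1 and 3. \qed
\end{proof}

\begin{lemma}
\label{l:context}
    Let $x$ be a variable of $H$. Suppose that in a system for $H$ no
    function depends on $x$, and each has a relevant variable outside the cell
    of $x$. Then the system has a solution that is $x$-critical for $H$.
\end{lemma}

\begin{proof}
Give the cell of $x$ an assignment that is $x$-critical for $A_4$. The other
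variables are partitioned among the siblings of the nodes on the path from this
cell to the root of $H$. Each sibling is a copy of some $A_j$ with $j \ge 4$.
We assign the siblings one by one, from the bottom up, giving each the value
$1$. This makes the final vector $x$-critical.

At a sibling with variable set $X$, consider the equations that have a relevant
variable in $X$ and none in later siblings. They are unaffected if we give all
later siblings the value $1$ and reset $x$. The path node that has the same
parent as this sibling is currently a literal of $x$, so we can reset $x$ to
make it $1$. Then $H$ becomes $A_j(X)$ or its negation. By
Proposition~\ref{p:proj}, our equations form a system for $A_j(X)$. By
Lemma~\ref{l:system}, they can be satisfied with $A_j(X) = 1$. Every equation
is treated at some sibling and stays satisfied afterwards. \qed
\end{proof}

\noindent
We can now prove the rigidity statement on which both lower bounds rest.

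\begin{lemma}
\label{l:term}
    Every term that is transparent for a function $f = g \circ H$ has size at
    most $\sigma$.
\end{lemma}

\begin{proof}
Let $P = \phi(Q_1, \ldots, Q_t)$ be a smallest counterexample. It meets more
than $l$ cells and $t \le l$. So it has a variable $x$ whose cell contains no
$Q_i$ entirely. Say $x$ occurs in $Q_1$, and let $c_2, \ldots, c_t$ block the
first input of $\phi$. It is enough to find an $x$-critical vector of $f$ with
$Q_i = c_i$ for all $i \ge 2$, since such a vector is not $x$-critical for $P$.

Let $X$ be the block of $x$. By Proposition~\ref{p:proj}, the equations
$Q_i = c_i$, $i \ge 2$, whose variables all lie in $X$ form a system for
$H(X)$. Lemma~\ref{l:context} gives an $x$-critical solution $\alpha$. Assign
$\alpha$ to $X$. Take a vector of $g$ critical for the input fed by $X$, and
assign anchors for its values to the other blocks. The result is $x$-critical
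for $f$, and it remains so after any change of fewer than $R$ variables
outside $X$.

Each remaining $Q_i$, $i \ge 2$, contains a variable $u \notin X$. Since $u$ is
relevant to $Q_i$, it lies in a summand $P_i$ of $Q_i$. By the minimality of
$P$ we have $|P_i| \le \sigma$. The assignment $\alpha$ and its flip in $x$
give $H(X)$ both values, so one of them extends to a $u$-critical vector of
$f$. As $P_i$ is transparent and does not contain $x$, it still depends on $u$
after $\alpha$ is substituted. Hence we can achieve $Q_i = c_i$ by changing
only variables of $P_i$ outside $X$. These changes are disjoint for different
$i$, and they involve at most $l \sigma < R$ variables in total. \qed
\end{proof}

\begin{lemma}
\label{l:active}
    If $d \ge 2$, then every formula $F$ for $f_d$ has
    $N(F) \ge K^{d - 1} / (2l)$.
\end{lemma}

\begin{proof}
Fix any restriction of depth $1$ and consider the subcube that it defines. On
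this subcube $F$ computes $f_{d - 1}$, up to negations of variables.

We claim that each transparent term $P$ is affine on the subcube. Let $x$ be
a live variable of $P$ and $\alpha$ a vector of the subcube. Keep $\alpha$ on
the block of $x$ and on the variables of $P$. Fill the remaining positions from
anchors, chosen so that the block of $x$ is critical for the outer function
$f_{d - 1}$. Since $|P| \le \sigma < R$, the new vector is $x$-critical for
$f_d$. So $\alpha$ is $x$-critical for $P$, which proves the claim.

On the subcube, each subformula is thus the sum of an affine function and of
terms of some active gates inside it. Take these affine functions for $F$
itself and for all inputs of active gates. There are at most $l N(F) + 1$ of
them. Their values determine the terms of all active gates, from the bottom up,
and hence determine $F$.

If $l N(F) + 1 < K^{d - 1}$, then $f_{d - 1}$ is invariant under adding some
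nonzero vector. Let this vector flip a variable $x$ with partner $y$. The set
of $y$-critical vectors is then invariant too. But this set is nonempty and has
$x = 1$ throughout, a contradiction. So $l N(F) \ge K^{d - 1} - 1$, which
implies the bound. \qed
\end{proof}

\noindent
It remains to see what a restriction does to active gates. Call a formula
\df{lean} if none of its subformulae $Q$ with $|Q| > 2 \sigma$ has an
equivalent formula of size at most $|Q| / 4$.

We choose constants $T_0 < T_1 < \ldots < T_{l + 1}$, starting with
$T_0 = 2 l \sigma$. Given $T_i$, put $m_i = l T_i$ and take $p_i$ from
Proposition~\ref{p:prob} for $m = m_i$. Choose $j_i$ large enough for that
proposition and so that
\begin{equation}
\label{e:depth}
    p_i K^{j_i} \ge 12 (l + 1).
\end{equation}
Put $z_i = m_i K^{j_i}$. Finally, choose $T_{i + 1}$ so large that every lean
formula $Q$ with $|Q| > T_{i + 1}$ has the following two properties.
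\begin{enumerate}
\item[(a)] For any set $Z$ of at most $z_i$ variables, at least
    $2^{-z_i - 3} |Q|$ leaves of $Q$ carry variables outside $Z$.
\item[(b)] Under a random restriction of depth $j_i$, more than $\sigma$ leaves
    of $Q$ are live with probability at least $1 - p_i / (2l)$.
\end{enumerate}
Such a choice is possible. If $Q$ has $e$ leaves outside $Z$, then expansion
over the variables of $Z$ gives an equivalent formula of size at most
$2^{|Z|} (|Z| + e)$. This must exceed $|Q| / 4$, which gives (a) for large
$|Q|$. The same bound with $e = 0$ shows that the number of blocks met by $Q$
tends to infinity with $|Q|$. Each of them independently supplies a live leaf
with probability at least $K^{-j_i}$, which gives (b).

Consider an active gate. It has at most $l$ inputs, so for some
$i \in \{0, \ldots, l\}$ none of its blockable inputs has size in
$(T_i, T_{i + 1}]$. The least such $i$ is the \df{class} of the gate. A
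blockable input is \df{small} if its size is at most $T_i$, and \df{big}
otherwise. Each assignment $\tau$ to the variables of the small inputs turns
the core into a function $\phi_\tau$ of the big inputs, regarded as formal
variables. The gate has
\begin{itemize}
\item \df{type I} if every $\phi_\tau$ is the parity of all big inputs or its
    negation (this includes the case of no big inputs);
\item \df{type II} if some $\phi_\tau$ does not depend on some big input;
\item \df{type III} otherwise.
\end{itemize}
For type III some $\phi_\tau$ is not affine, so there are at least two big
inputs.

\begin{lemma}
\label{l:shrink}
    There is a constant $\gamma \in (0, 1]$ with the following property. Let
    $j = j_i$, and let $F$ be a lean formula for $f = g \circ f_j$ with $M$
    active gates of class $i$ and of a given type.
    \begin{enumerate}
    \item If the type is I or II, then $L(g) \le (|F| - \gamma M) / K^j$.
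    \item If the type is III and $g$ has the form $g' \circ H$, then a random
        restriction $\rho$ of depth $j$ satisfies
        $\E\, N(F_\rho) \ge 6 (l + 1) M / K^j$.
    \end{enumerate}
\end{lemma}

\begin{proof}
Write $m, p, z$ for $m_i, p_i, z_i$. Blocks are those of $g \circ f_j$. By
\eqref{e:avg}, for the first claim it suffices to delete from $F_\rho$ an
expected $\Om(M)$ leaves without changing its function.

\emph{Type I.}
Among the $M$ gates, select those that do not lie inside a small input of
another one. The small inputs of a gate have at most $m$ leaves in total, so at
least $M / m$ gates are selected. Their small inputs are pairwise disjoint in
the tree.

For a selected gate, let $P$ be its term with the big inputs replaced by $0$.
The gate computes the sum modulo $2$ of $P$, its big inputs and its linear
inputs. The formula $P$ is not transparent. If there are no big inputs, this
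holds because the gate is active. If there are big inputs and $P$ were
transparent, the small inputs would be nonconstant functions of disjoint sets of
variables. They would take all combinations of values, and so the big inputs
would be linear, which they are not.

Consequently there are a variable $x$ of $P$ and an $x$-critical vector $\alpha$
of $f$ such that either $x$ is repeated in $P$ or $\alpha$ is not $x$-critical
for $P$. Consider the event that $x$ is live and all other variables of $P$ are
fixed as in $\alpha$. It has positive probability: in the block of $x$ the
vector $\alpha$ is $x$-critical for $f_j$, and for the other blocks we have
Proposition~\ref{p:prob}. The event involves at most $m$ blocks, so its
probability is at least the constant $(K^{-j} 2^{-K^j})^m$.

When it occurs, $P$ can be replaced by a literal or a constant, saving at least
one live leaf. The sum of the big and linear inputs, if there are any, is
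a projection of the gate up to negation, so it belongs to $B^*$. If a literal
has to be added to this sum, then the gate is not unate and a leaf sum is
allowed. We can thus rewrite the gate within our model, and can do so at all
selected gates at once. The expected saving is $\Om(M)$.

\emph{Type II.}
For each of the $M$ gates, choose an assignment $\tau$ and a big input $Q$ on
which $\phi_\tau$ does not depend. Keep only those $Q$ that are maximal under
inclusion. They are pairwise disjoint. Each of the $M$ gates lies in one of them
or is the parent of one, so their total size is at least $M$.

Consider a maximal $Q$ with its assignment $\tau$. Let $Z$ be the union of the
blocks met by $\tau$, so that $|Z| \le z$. With probability at least $p$, the
restriction extends $\tau$, and then $Q$ can be replaced by a constant.
Independently of this event, each variable outside $Z$ is live with probability
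$K^{-j}$. By (a), the expected saving in $Q$ is at least
$p K^{-j} 2^{-z - 3} |Q|$. Summing over the maximal $Q$ gives $\Om(M)$.

\emph{Type III.}
For each gate choose $\tau$ such that $\phi_\tau$ is not affine. By
Proposition~\ref{p:prob} and (b), with probability at least $p / 2$ the
restriction extends $\tau$ and leaves more than $\sigma$ live leaves in every
big input. The gate then survives in $F_\rho$ and is not affine. So it has
a term, and this term contains one of the former big inputs. By
Lemma~\ref{l:term}, applied to $g$, the gate is active in $F_\rho$. Hence
$\E\, N(F_\rho) \ge p M / 2$, and \eqref{e:depth} gives the claim. \qed
\end{proof}

\section{Main Theorem}
\label{s:th}

\begin{theorem*}
    Let $B$ be a basis and $h$ a function that is not read-once over $B$.
    The functions $f_d$ of $n = K^d$ variables are read-once over every basis
    containing $h$, and they satisfy the following bounds.
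    \begin{enumerate}
    \item If $B$ is unate, then $L_B(f_d) = \Om(n^{1 + \eps})$ for some
        $\eps > 0$.
    \item For every $B$, we have $L_B(f_d) = \Om(n \log n)$.
    \end{enumerate}
\end{theorem*}

\begin{proof}
Put $J = \max(j_0, \ldots, j_l)$.

\emph{Unate bases.}
Let $F$ be a smallest formula for a function $g \circ f_J$. It is lean, and we
may assume that it has no unary gates and no gates with irrelevant inputs.
A gate with a linear input and another relevant input is not unate. So all
inputs are blockable, and the term of each gate is the whole subformula rooted
there.

By Lemma~\ref{l:term}, each gate whose subformula has size greater than $\sigma$
is active. Since $|F| > \sigma$, each leaf lies in a subformula of size at most
$\sigma$ that feeds such a gate. Therefore $N(F) \ge |F| / (l \sigma)$. A gate
of type III has two inputs of size greater than $T_0$, and $F$ has at most
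$|F| / T_0 = |F| / (2 l \sigma)$ such gates. Hence some class $i$ and one of the
types I and II account for at least $|F| / (4 l (l + 1) \sigma)$ gates.

Put $\delta = \gamma / (4 l (l + 1) \sigma)$. Lemma~\ref{l:shrink} gives
$L(g \circ f_{J - j_i}) \le (1 - \delta) |F| / K^{j_i}$. Together with
\eqref{e:avg}, this yields
\begin{equation}
\label{e:comp}
    L(g \circ f_J) \ge \frac{K^J}{1 - \delta} \cdot L(g).
\end{equation}
Iterating \eqref{e:comp}, and using \eqref{e:avg} for the remaining levels, we
obtain $L(f_d) \ge K^d (1 - \delta)^{-\lfloor d / J \rfloor}$. This proves the
first bound.

\emph{Arbitrary bases.}
Put $\theta = \gamma / (6 (l + 1)) \le 1/2$ and define the \df{weight} of
a formula by
\begin{equation*}
    W(F) = |F| - \theta N(F).
\end{equation*}
Then $|F| / 2 \le W(F) \le |F|$. Let $W_d$ be the least weight of a formula for
$f_d$. Suppose that $d > J$, and let $F$ attain $W_d$.

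We first check that $F$ is lean. Otherwise, replace a subformula $Q$ with
$|Q| > 2 \sigma$ by an equivalent $Q'$ with $1 \le |Q'| \le |Q| / 4$ (a constant
can be written with two leaves). Fewer than $|Q|$ active gates are lost inside
$Q$. A gate outside $Q$ can stop being active only if its new term contains $Q'$
and is transparent. Such terms are strictly nested and have size at most
$\sigma$ by Lemma~\ref{l:term}, so there are at most $\sigma$ of them. The
weight thus drops by at least $3 |Q| / 4 - (|Q| + \sigma) / 2 > 0$,
a contradiction.

Some class $i$ and some type account for $M \ge N(F) / (3 (l + 1))$ active
gates. Put $j = j_i$ and apply Lemma~\ref{l:shrink} with $g = f_{d - j}$. For
types I and II we get
\begin{equation*}
    W_{d - j} \le L(f_{d - j}) \le \frac{|F| - 2 \theta N(F)}{K^j}.
\end{equation*}
For type III, since $d - j \ge 1$, we get the same bound:
\begin{equation*}
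    W_{d - j} \le \E\, |F_\rho| - \theta\, \E\, N(F_\rho)
              \le \frac{|F| - 2 \theta N(F)}{K^j}.
\end{equation*}
The numerator equals $W_d - \theta N(F)$. So, by Lemma~\ref{l:active},
\begin{equation*}
    \frac{W_d}{K^d} \ge \frac{W_{d - j}}{K^{d - j}} + \frac{\theta}{2 l K}
    \qquad \text{for some } j \text{ with } 1 \le j \le J.
\end{equation*}
This step can be applied at least $d / J - 1$ times. Hence
$L(f_d) \ge W_d = \Om(d K^d)$, which proves the second bound. \qed
\end{proof}

\begin{corollary}
    For any bases $B$ and $B'$, the following are equivalent:
    \begin{enumerate}
    \item all members of $B'$ are read-once over $B$;
    \item formulae of size $s$ over $B'$ have equivalents of size $O(s)$
        over $B$;
    \item formulae of size $s$ over $B'$ have equivalents of size
        $o(s \log s)$ over $B$.
    \end{enumerate}
    If $B$ is unate, then $o(s \log s)$ can be replaced by $s^{1 + o(1)}$.
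\end{corollary}

\noindent
Let $B_l$ be the basis of all functions of $l$ variables, and $U_l$ the basis of
all unate ones.

\begin{corollary}
    For every $l \ge 2$ there are $n$-variable read-once functions over
    $U_{l + 1}$ that need formulae of size $\Om(n^{1 + \eps})$ over $U_l$, for
    some $\eps > 0$, and of size $\Om(n \log n)$ over $B_l$.
\end{corollary}

\begin{proof}
Let $h$ equal $1$ iff at least two of its $l + 1$ variables do. A read-once
formula for $h$ over $B_l$ would have a subformula containing at least two
variables but not all of them. Assignments to these variables would produce at
most two different projections of $h$. In fact, assignments with zero, one and
two ones produce three. So the theorem applies to both $U_l$ and $B_l$, with the
same functions $f_d$. \qed
\end{proof}

\section{Discussion}
\label{s:conc}

Call a function of at least three variables \df{prime} if it has no nontrivial
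decomposition into functions of disjoint sets of variables. Kuznetsov's
theorem~\cite{kuzn} says that the prime functions in a read-once representation
are determined by the function represented, up to negations and permutations.
Chistikov~\cite{chist} showed that, for bounded fan-in, polynomially many values
of the function already determine them. Our theorem relaxes the other
hypothesis, the absence of repetitions. Fix $l \ge 2$ and a prime $h$, and let
$B$ consist of the functions of $l$ variables that do not have $h$ as
a projection, up to negations and permutations. Then $h$ is not read-once over
$B$. So in any formula for $f_d$ of fan-in at most $l$ and size $o(n \log n)$,
some gate still has $h$ as a projection in this sense. If the gates are unate,
this remains true up to size $o(n^{1 + \eps})$.

Inequality \eqref{e:comp} holds for every outer function $g$. It is a weak
composition theorem of the kind proposed by Karchmer, Raz and
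Wigderson~\cite{krw}, valid over every unate basis. We have made no attempt to
optimize $\delta$, and the resulting $\eps$ is very small.

The main question left open is whether the gap is polynomial for non-unate $B$
as well, for instance between $B_2$ and $B_3$. The obstacle is that long
parities shrink only in proportion to the number of variables. A formula may
keep most of its leaves in parities of many different lengths, so that only
a small share of them is exposed at each step. Our argument then adds a constant
to the ratio of size to $n$ at each step, whereas a polynomial bound requires
multiplying this ratio by a constant.

\end{document}
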